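# A Short Proof that Apti Identifies Probabilistic Subsequential Transducers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that the algorithm Apti of Akram, de la Higuera and Eckert identifies every stochastic deterministic regular transduction in the limit with probability one. The proof uses one invariant, which records how much output each state of the hypothesis has produced too early. It covers partial functions and does not depend on the order of the merges.

**Keywords:** active learning, state merging, probabilistic transducers

## 1. Introduction

An active learner supplements its training data with questions to an oracle. In the setting of Akram, de la Higuera and Eckert (2012), the data are translation pairs drawn from an unknown probabilistic subsequential transducer, and the oracle gives the probability of any observed input prefix. Their main result (Theorem 3 of that paper) is that their algorithm Apti identifies the target in the limit with probability one.

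Apti descends from Ostia (Oncina et al., 1993), which learns total subsequential functions by merging states. Oncina and Varó (1996) added information about the domain to Ostia, and de la Higuera and Oncina (2004) introduced the queries that Apti uses. The difficulty in analysing such algorithms is that a tree built from finite data may write some output too early. One must show that pushing this output back never blocks a correct merge. For a nondeterministic extension of Ostia, Mendoza-Drosik (2020) takes a sample that is complete up to a fixed depth, and argues by cases on the depths of the edges and the causes of rejection.

Akram et al. argue from a characteristic sample, defined by three conditions on short prefixes and a kernel. Their proof states what each condition achieves but does not derive it. Moreover, such a sample need not exist. The third condition asks for two different continuations of every kernel string, which is impossible if, for instance, the target consists of a single pair.

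We keep the usual plan of showing that exactly the correct merges are accepted. The invariant is the equation that defines a morphism of subsequential transducers in Choffrut (2003). Our contribution is to carry this equation through the merge itself, where one cancellation shows that every push-back in a correct merge is allowed. This removes the short prefixes, the kernel and the cases on depth. We never need to show that an intermediate hypothesis is onward, and one argument rejects all wrong merges, whether the states differ in outputs, probabilities or domains. No earlier result is assumed.

## 2. Definitions and Notations

Let $\Sigma$ and $\Omega$ be finite input and output alphabets, let $\sharp$ be an end marker, and put $\Gamma=\Sigma\cup\{\sharp\}$. We write $\epsilon$ for the empty string, $lcp$ for the longest common prefix, and $x^{-1}y$ for $y$ with its prefix $x$ removed. An extra output $\perp$ is absorbing: $x\perp\;=\;\perp x=\;\perp$.

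### 2.1. Probabilistic Subsequential Transducers

A *machine* is a finite directed multigraph with an initial state. Each edge $e$ has an input in $\Gamma$, an output $o[e]\in\Omega^*\cup\{\perp\}$ and a probability $prob[e]$. Along a path, inputs and outputs are concatenated and probabilities are multiplied. A *phantom* is an edge with probability $0$ and output $\perp$ that leads to the initial state.

A machine is *deterministic* if the edges leaving each state have distinct inputs. A state $s$ then *generates* a function on $\Sigma^*\sharp\times\Omega^*$. Its value at $(w,y)$ is the probability of the path from $s$ with input $w$ and output $y$, or $0$ if there is no such path.

**Definition 2.1** *A **probabilistic subsequential transducer** (Pst) is a deterministic machine with outputs in $\Omega^*$, in which the probabilities leaving each state sum to $1$ and all $\sharp$-edges lead to the initial state. A **stochastic deterministic regular transduction** (Sdrt) is a probability distribution generated by the initial state of a Pst.*

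### 2.2. The Canonical Machine

Fix a target Sdrt $\mathcal R$. Let $P(u)$ be the probability that the input begins with $u$, and call $u$ *live* if $P(u)>0$. Put $\ell(\epsilon)=\epsilon$, and for live $u\neq\epsilon$ put

$$\ell(u)=lcp\{y:\ \mathcal R(uw,y)>0\text{ for some }w\in\Gamma^*\}.$$

Each live $u\in\Sigma^*$ defines a distribution

$$\mathcal R_u(w,y)=\mathcal R(uw,\ell(u)y)/P(u).$$

These distributions are the states of the usual canonical machine $M$, whose initial state is $\mathcal R_\epsilon=\mathcal R$. The state $\mathcal R_u$ has one edge for each $a\in\Gamma$:

- If $ua$ is live, the edge has output $\ell(u)^{-1}\ell(ua)$ and probability $P(ua)/P(u)$. It leads to $\mathcal R_{ua}$, or to $\mathcal R_\epsilon$ when $a=\sharp$.
- Otherwise the edge is a phantom.

**Lemma 1** *$M$ is well defined and finite, and each state $\mathcal R_u$ generates $\mathcal R_u$.*

**Proof** Consider the pairs in the support of $\mathcal R_u$ whose input begins with $a$. The probability $\alpha$ of the $a$-edge is their total mass. If $\alpha>0$, its output $m$ is the $lcp$ of their outputs, and for $a\in\Sigma$ we have $\mathcal R_{ua}(w,y)=\mathcal R_u(aw,my)/\alpha$. So the edge depends only on $\mathcal R_u$ and $a$.

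Suppose a live $u\in\Sigma^*\setminus\{\epsilon\}$ leads a fixed Pst for $\mathcal R$ to the state $s$. Then $\mathcal R_u$ is obtained from the function generated by $s$ by removing the $lcp$ of the outputs in its support and normalising. It depends only on $s$, so $M$ is finite.

Finally, let $w\in\Sigma^*\sharp$. If $uw$ is live, the path from $\mathcal R_u$ with input $w$ has probability $P(uw)/P(u)$ and output $\ell(u)^{-1}\ell(uw)$, where $\ell(uw)$ is the unique translation of $uw$. Otherwise the path contains a phantom. Both cases agree with $\mathcal R_u$. ■

## 3. The Inference Algorithm

The learner receives the sample $S=S_n$ of the first $n$ independent draws from $\mathcal R$. A string is *observed* if it is a prefix of an input in $S$.

**Definition 3.1** *An **extended prefix language query** (EXPQ) on an observed string $u$ returns $P(u)$.*

Define $\ell_S$ on observed strings in the same way as $\ell$, using only the pairs of $S$. In particular $\ell_S(\epsilon)=\epsilon$.

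**Definition 3.2** *The **onward tree** $T_S$ has a state $q_u$ for each observed $u\in\Sigma^*$, and its initial state is $q_\epsilon$. For each observed $ua$ with $a\in\Gamma$, an edge leaves $q_u$ with input $a$, output $\ell_S(u)^{-1}\ell_S(ua)$ and probability $P(ua)/P(u)$. It leads to $q_{ua}$, or to $q_\epsilon$ when $a=\sharp$. A state whose outgoing probabilities sum to $1$ also receives a phantom for each missing letter of $\Gamma$.*

Apti colours some states *red*. A non-red state is *blue* if an edge enters it from a red state. A state formed by identifying two states is red if either of them was.

**Algorithm 1: Apti**

```
H ← T_S, with only q_ε red
while H has a blue state do
    q ← the first blue state in lex-length order
    if Merge(H, p, q) accepts for some red p
        then H ← the result for the first such p
        else colour q red
return H without its phantoms
```

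**Algorithm 2: Merge**$(H,p,q)$, run on a copy of $H$

```
1  identify q with p
2  while two edges e₁, e₂ leave one state with the same input do
3      if prob[e₁] ≠ prob[e₂] then reject
4      let t₁, t₂ be their targets, and write o[eⱼ] = c zⱼ
           with c = lcp{o[e₁], o[e₂]}     (for phantoms, z₁ = z₂ = ε)
5      if tⱼ is red and zⱼ ≠ ε for some j then reject
6      for j = 1, 2, push zⱼ back: remove it from the end of o[eⱼ]
           and prefix it to the output of every edge leaving tⱼ
7      identify e₁ with e₂, and t₁ with t₂
8  accept
```

Akram et al. specify Merge by reference to Ostia, so we record how this listing matches their description.

- Line 3 is their probability test. On $\sharp$-edges, which enter the red state $q_\epsilon$, line 5 is their output test.
- On other edges, line 5 is Ostia's restriction on pushing back. It keeps the hypothesis consistent with the sample, as they require: a push into a state with two incoming edges would corrupt the translations that use the other edge.
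- Their recursive fold, taken from de la Higuera (2010), performs the rounds of the loop depth first. We allow any order.
- Their listing prints the promotion of $q$ inside the loop over $p$. As in the scheme they cite, we promote $q$ once every red state has refused it.
- Nothing is read after a $\sharp$-edge or a phantom in a translation, so sending these edges to $q_\epsilon$ is only a convention.

Both loops terminate. Each round of Merge removes an edge, and each iteration of Apti reduces the number of non-red states.

We shall use two facts about the graph. First, *every state is reachable from $q_\epsilon$, and every red state is reachable through red states*, since identifications preserve paths and only blue states are promoted. Second, *every non-red state has exactly one incoming edge*. This holds in $T_S$, and two non-red states are only identified together with their incoming edges. By reachability, this edge is not a loop.

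## 4. Analysis of the Algorithm

Let $N$ be the number of states of $M$. By Lemma 1, any two distinct states of $M$ are *separated* by some $w\in\Sigma^*\sharp$, meaning that their paths with input $w$ differ in output or in probability. Fix $L\ge1$ such that every pair is separated by a string of length at most $L$.

**Definition 4.1** *A machine $H$ **shadows** $M$ if each state $s$ of $H$ can be given an **image** $\varphi(s)$, which is a state of $M$, and a **lead** $d(s)\in\Omega^*$, so that $\varphi(q_\epsilon)=\mathcal R_\epsilon$ and the following hold.*

*(a) For each edge $e$ from $s$ to $t$, the edge $\bar e$ of $M$ that leaves $\varphi(s)$ with the same input has the same probability, ends in $\varphi(t)$, and satisfies*

$$d(s)\,o[e]=o[\bar e]\,d(t).\tag{1}$$

*(b) Each string over $\Gamma$ of length at most $N+L$ is the input of a path from $q_\epsilon$ to a state with lead $\epsilon$.*

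*(c) Distinct red states have distinct images.*

The lead is the output that $H$ has already written and $M$ has not.

Suppose $H$ is deterministic and shadows $M$. By (c) it has at most $N$ red states, so each red or blue state is reached by a string of length at most $N$. Hence (b) gives:

> $(*)$ Every red or blue state has lead $\epsilon$, and every string over $\Gamma$ of length at most $L$ is the input of a path from it.

**Lemma 2** *With probability one, $T_{S_n}$ shadows $M$ for all large $n$.*

**Proof** Put $\varphi(q_u)=\mathcal R_u$ and $d(q_u)=\ell(u)^{-1}\ell_S(u)$. The lead is defined because $S$ lies in the support of $\mathcal R$. On the edge for an observed $ua$, both sides of (1) equal $\ell(u)^{-1}\ell_S(ua)$. For $a=\sharp$ this uses $\ell_S(u\sharp)=\ell(u\sharp)$ and $d(q_\epsilon)=\epsilon$. A phantom is added only where $P(ua)=0$, so it corresponds to a phantom of $M$, and both sides of (1) are $\perp$. Targets and probabilities agree by construction. Thus (a) holds, and so does (c), as only $q_\epsilon$ is red.

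The $lcp$ of a non-empty set of strings is attained on a finite subset. So finitely many pairs of positive probability ensure that every live $u$ with $|u|\le N+L$ is observed and has $\ell_S(u)=\ell(u)$. With probability one, all these pairs are eventually drawn. From then on, each $q_u$ with $|u|\le N+L$ has lead $\epsilon$. Each $q_u$ with $|u|<N+L$ has edges for all live $ua$. Their probabilities sum to $1$, so it has phantoms for all other letters. This gives (b). ■

**Lemma 3** *Suppose the current hypothesis $H$ of Apti shadows $M$, and let $p$ be red and $q$ blue. If $\varphi(p)\ne\varphi(q)$, then Merge$(H,p,q)$ rejects. If $\varphi(p)=\varphi(q)$, it accepts and its result shadows $M$.*

**Proof** *Different images.* Let $w$ separate $\varphi(p)$ from $\varphi(q)$, with $|w|\le L$. By $(*)$ there are paths with input $w$ from $p$ and from $q$. Both end in $q_\epsilon$, because $w$ ends in $\sharp$. The leads at their ends are empty, so by (a) they have the same outputs and probabilities as the corresponding paths of $M$. They therefore differ in output or in probability.

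After line 1, both paths run from the red state $p$ to the red state $q_\epsilon$. No completed round changes the input, output or probability of a path between red states. Indeed, if $z_j\ne\epsilon$ then $t_j$ is not red, so the path can enter $t_j$ only by $e_j$ and must then leave it. Thus line 6 only moves $z_j$ to the next edge of the path, and line 7 identifies edges whose labels are now equal. The two paths remain different, so the machine never becomes deterministic. Since Merge terminates, it rejects.

*Equal images.* Identifying two states with the same image and lead preserves (a)–(c). By $(*)$, this applies to line 1. We show that each round also preserves (a)–(c) and does not reject. Leads will only be replaced by their prefixes, so (b) is unaffected and red states keep the lead $\epsilon$.

Let $e_1,e_2$ leave $s$ with the same input. They correspond to the same edge $\bar e$ of $M$, so line 3 does not reject and $\varphi(t_1)=\varphi(t_2)$. If they are phantoms, the round just deletes a duplicate edge. Otherwise (1) reads

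$$d(s)\,c\,z_j=o[\bar e]\,d(t_j)\qquad(j=1,2).$$

Put $g=lcp\{d(t_1),d(t_2)\}$. Taking the $lcp$ over $j$ on both sides gives $d(s)\,c=o[\bar e]\,g$. Substituting this and cancelling $o[\bar e]$, we obtain

$$d(t_j)=g\,z_j\qquad(j=1,2).\tag{2}$$

If $t_j$ is red, its lead is empty, so $z_j=\epsilon$ by (2). Hence line 5 does not reject.

When line 6 pushes $z_j$ back, change the lead of $t_j$ from $gz_j$ to $g$. If $z_j=\epsilon$, nothing changes. Otherwise $e_j$ is the only edge entering $t_j$, and its equation (1) loses the suffix $z_j$ on both sides. For each edge $f$ leaving $t_j$, the left side of (1) changes from $(gz_j)\,o[f]$ to $g\,(z_j\,o[f])$, which is the same. So (a) still holds.

Now $t_1$ and $t_2$ have the same image and lead, and $e_1$ and $e_2$ have the same labels. Hence line 7 preserves (a)–(c). Since Merge terminates, it accepts. ■

**Theorem 4** *Every Sdrt $\mathcal R$ is identified in the limit with probability one by Apti, from positive examples and EXPQ on observed strings. More precisely, with probability one and for all but finitely many $n$, the output on $S_n$ is isomorphic to $M$ without its phantoms, which is a Pst generating $\mathcal R$.*

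**Proof** By Lemma 2, it suffices to consider a run whose initial tree shadows $M$. Every iteration preserves this property, by Lemma 3. An accepted merge preserves it directly. A state is promoted only if its image differs from those of all red states, so a promotion preserves it too.

When the loop stops, no state is blue, so by reachability all states are red. By $(*)$, every state has lead $\epsilon$ and an edge for every letter. By (a) and (c), $\varphi$ therefore embeds $H$ in $M$ and preserves all labels. Its range contains the initial state and is closed under the edges of $M$, so it is all of $M$. Deleting the phantoms removes only paths of probability $0$. By Lemma 1, what remains is a Pst generating $\mathcal R$. ■

## 5. Conclusion

The correctness of Apti follows from equation (1). A correct merge replaces pairs of leads by their longest common prefixes, and so never pushes output into a red state, whose lead is empty. A wrong merge leaves two conflicting paths that no push-back can reconcile.

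Randomness is used only to ensure that finitely many given pairs are drawn. The conclusion therefore holds for every presentation that enumerates the support of the target, and for every order of choosing blue states, red states and edges to fold. Like the original theorem, it makes no claim about the number of examples required.
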